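# Optimal Noise Ceiling Estimators for Heterogeneous Brain Recordings

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoding models are compared through brain scores, which are normalized by the noise ceiling: the score that the noise-free response would obtain. Maier et al. (2026) proved a limit theorem under which the usual estimators of this ceiling equal explicit closed forms, up to an error with bias and mean squared error $O(1/T)$ for recordings of length $T$. When trials are heterogeneous, for example because they come from different subjects, these closed forms miss the true ceiling. Here, we replace them by the true ceiling. If two disjoint pools of other trials express the latent signals, we estimate the single-trial and trial-averaged ceilings with bias and mean squared error $O(1/T)$. Three trials suffice, and the constants do not depend on the number of recording units. We also treat arbitrary mixing weights, for which we determine the minimax mean squared error of single-trial ceilings up to constant factors. With $n$ trials and $K\ge2$ latent signals, it is $K/n+K/T$ plus an explicit logarithmic term, and it is attained without knowing $K$.

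## 1 Introduction

Models of perception and language are often judged by how well their features predict recorded brain activity. Since part of each recording is noise, a modest correlation can mean either a poor model or an unreliable measurement. Dividing by the noise ceiling is meant to separate these explanations, so any error in the ceiling passes directly into the reported score.

Sahani and Linden (2002), Hsu et al. (2004) and Schoppe et al. (2016) estimated the ceiling from repetitions that share one noise-free response. Schrimpf et al. (2021) instead predicted each subject from the others. Maier et al. (2026) placed these methods in a common model and proved a general limit theorem for smooth functions of empirical covariances. It shows that, when noise-free responses differ between trials, the standard estimators have a systematic error that longer recordings do not remove. For this regime they recommend reporting lower bounds. They also argue that cross-subject prediction can reach the ceiling as the number of trials grows, provided that $T$ far exceeds the total number of predictors.

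Related problems have a long history elsewhere. Anderson and Rubin (1956) showed that two disjoint sets of variables identify the common variance of a further variable in a factor model. Madansky (1964) used instrumental variables in such models, and Ihara and Kano (1986) gave the closed-form estimator that we regularize below. Its scalar version is extended triple collocation (McColl et al., 2014). For independent observations, Imbens et al. (2021) handled the resulting singular equations in fixed dimension, and Bennett et al. (2023) proved asymptotic normality for functionals of general ill-posed equations. Our second estimator adapts the rank selection method of Bunea et al. (2011).

In this work, we determine how accurately the true ceiling can be estimated in the model of Maier et al. We first extend their limit theorem so that functions of the noise-free covariances can be estimated from recordings alone, under a condition on the mixing weights. We then drop that condition and find the minimax rate. The identification formula is classical. What is new are the lower bounds and the finite-sample guarantees, which allow any number of units, temporal dependence, and arbitrary noise correlations within a trial.

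## 2 Background

Let $\mathbf v_i^{(\ell)}\in\mathbb R^T$ be the recording of unit $i\in[m]$ in trial $\ell\in[n]$. Its expectation given the attributes of the trial is the noise-free response $\mathbf v_i^{*(\ell)}$. The remainder $\boldsymbol\eta_i^{(\ell)}$ is the noise, with time-averaged variance $\sigma_{i,\ell}^2$. We omit $i$ when the unit is fixed. A superscript $I\subseteq[n]$ denotes an average over the trials in $I$.

**Noise ceiling.** Writing $\widehat{\mathrm{Corr}}_t$ for the Pearson correlation over time, define
$$NC_I=\widehat{\mathrm{Corr}}_t(\mathbf v^{*I},\mathbf v^I).$$
The single-trial ceiling corresponds to $I=\{\ell\}$ and the trial-averaged ceiling to $I=[n]$.

**The existing limit theorem.** As in Maier et al., $\varepsilon_T$ denotes an error with $|\mathbb E\varepsilon_T|\le c/T$ and $\mathbb E\varepsilon_T^2\le c/T$. Their Theorem 1 states that $F(\hat{\mathbf Z})=F(\mathbf z)+\varepsilon_T$ for a bounded, locally smooth function $F$ of finitely many empirical covariances $\hat{\mathbf Z}$. The entry of $\mathbf z$ corresponding to $\widehat{\mathrm{Cov}}_t(\mathbf v^I,\mathbf v^J)$ is
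$$\widehat{\mathrm{Cov}}_t(\mathbf v^{*I},\mathbf v^{*J})+\nu(I,J),\qquad \nu(I,J)=\frac1{|I||J|}\sum_{\ell\in I\cap J}\sigma_\ell^2. \tag{1}$$

**Existing estimators.** The ceiling depends on the two summands of (1) separately. The across-trial variance method (ATV) separates them when trials are *homogeneous*, meaning that they share one noise-free response. Otherwise ATV and the split-half method have a systematic error of order $1/n$. For single trials, the leave-one-out correlation (LOOC) and the trial-to-mean correlation (TTMC) can remain biased even as $n,T\to\infty$. At fixed $n$, leave-one-out prediction (LOOP) is biased by the noise in its predictors.

## 3 Results

### 3.1 Generative Model of Brain Recordings

Center each recording over time and divide it by $\sqrt T$, so that dot products are empirical covariances. This gives
$$x_{i\ell}=s_{i\ell}+e_{i\ell},\qquad s_{i\ell}=\Phi\,w_{i\ell},$$
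where $s_{i\ell}$ is the signal and $e_{i\ell}$ the noise. The $K$ orthonormal columns of $\Phi$ are the latent signals, and $w_{i\ell}\in\mathbb R^K$ holds the mixing weights.

**Notation and assumptions.** We keep the four assumptions of Maier et al., listed in Appendix A.1. Trials have independent noise, signals are bounded by $M$, and the noise and its square have summable autocovariances, with bounds $C$ and $K_4$. Like them, we consider responses whose signal variance is at least some $a_0>0$.

**From signal variances to ceilings.** Covariances between distinct trials are unbiased, so the only missing quantities are the signal variances $\psi_\ell=|s_\ell|^2$. Given estimates $\hat\psi_\ell$, set
$$\widetilde{\mathrm{Cov}}(I,J)=\frac1{|I||J|}\Bigg(\sum_{\substack{\ell\in I,\ \ell'\in J\\ \ell\ne\ell'}}x_\ell\cdot x_{\ell'}+\sum_{\ell\in I\cap J}\hat\psi_\ell\Bigg),\qquad \widehat{NC}_I=\min\Bigg\{2,\frac{\sqrt{[\widetilde{\mathrm{Cov}}(I,I)]_+}}{|x^I|}\Bigg\}. \tag{2}$$
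Clipping at $1$ instead of $2$ can only reduce the squared error, but may add bias when the ceiling is close to $1$.

### 3.2 Noise Ceiling from Two Pools of Trials

For a target trial $\ell$, fix two disjoint pools $A,B\subseteq[n]\setminus\{\ell\}$, each containing at least $q\ge1$ trials. Let $X_A$ have the columns $x_{j\ell'}/\sqrt{m|A|}$ for $j\in[m]$ and $\ell'\in A$. Split it into signal and noise as $X_A=S_A+E_A$, and do the same for $B$. Put
$$H=X_B^\top X_A,\qquad h_A=X_A^\top x_\ell,\qquad h_B=X_B^\top x_\ell.$$
Let $H_k$ be the rank-$k$ truncated singular value decomposition of $H$, with pseudoinverse $H_k^+$. The *two-pool estimator* is (2) with
$$\hat\psi_\ell=h_A^\top H_k^+h_B. \tag{3}$$

**Pools that express all latent signals.** Suppose that the average of $w_{j\ell'}w_{j\ell'}^\top$ over each pool has smallest eigenvalue at least $\lambda>0$. For generic weights, some such $\lambda$ exists once $mq\ge K$. The condition also covers the homogeneous regime, by using only the target unit and $\lambda=a_0$. Keeping the singular values of $H$ that are at least $\lambda/2$, we obtain (Theorem 1 and Corollary 1)
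$$\boxed{\ \widehat{NC}_I=NC_I+\varepsilon_T\ } \tag{4}$$
for every $n\ge3$, with a constant independent of $n$ and $m$. The error has the same form as in the existing limit theorem, but the leading term is now the true ceiling. The number of units may be far larger than $T$.

**Weak latent signals.** The eigenvalue condition can be relaxed. Suppose only that the target signal is a readout of each pool, $s_\ell=S_Aa=S_Bb$, with $|a|,|b|\le R$. This restricts neither the number nor the strength of the other latent signals. With a data-dependent rank $k$, Theorem 2 gives
$$\mathbb E(\widehat{NC}_I-NC_I)^2\le\frac cT\left(\frac1{|I|}+\frac{R^2+R^4/q}{|I|^2}\right). \tag{5}$$
For single trials, every estimator has worst-case error at least of order $\min\{1,(R^2+R^4/q^2)/T\}$ (Theorem 5). Thus (5) is optimal in both $R$ and $T$ for every fixed number of trials, and also whenever $q\ge R^2$. A single pool does not suffice for consistent estimation (Remark 1).

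### 3.3 Noise Ceiling for Arbitrary Mixing Weights

We now impose no condition on how the latent signals are shared. Since brain scores are averaged over units and subjects, we measure the single-trial error by
$$\mathcal R=\frac1{nm}\sum_{i,\ell}\mathbb E\big(\widehat{NC}_{i,\ell}-NC_{i,\ell}\big)^2.$$
Set $\rho_0=0$ and, for $1\le k\le T$,
$$\rho_k=\frac kT+\frac kn(1+r_k),\qquad r_k=\frac{L_k}{\log(e+L_kT/n)},\qquad L_k=\log\frac{eT}k. \tag{6}$$

**Projection estimator.** Let $X=S+E$ have the columns $x_{i\ell}/\sqrt{nm}$, and let $\hat\gamma_1\ge\hat\gamma_2\ge\cdots$ be the eigenvalues of $XX^\top$. Choose
$$\hat k\in\operatorname*{arg\,min}_{0\le k\le T}\Big\{\sum_{j>k}\hat\gamma_j+32C\rho_k\Big\},\qquad \widehat{NC}_{i,\ell}=\frac{|\hat Px_{i\ell}|}{|x_{i\ell}|}, \tag{7}$$
where $\hat P$ projects onto the leading $\hat k$ eigenvectors.

**Minimax rate.** Over all models with at most $K\ge2$ latent signals, Theorems 3 and 4 show that
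$$\boxed{\ \inf_{\text{estimators}}\ \sup_{\text{models}}\ \mathcal R\ \asymp\ \min\{1,\rho_K\}\ } \tag{8}$$
uniformly in $n$, $m$, $T$ and $K$. The estimator (7) attains this rate without knowing $K$.

The rate $\rho_K$ is of order $K/n$ when $n\le T^{1-\epsilon}$ for a fixed $\epsilon>0$, and of order $K/T$ when $n\ge T\log(eT)$. When $n=T$ and $K$ is fixed, it is of order $\log T/(T\log\log T)$. The extra factor arises because independent noise can coincide across several trials and then resemble a shared signal.

For trial averages, inserting $\hat\psi_{i\ell}=\min\{|\hat Px_{i\ell}|,M\}^2$ into (2) gives a mean squared error of $O(1/(nT)+\rho_K/n^2)$, averaged over units. The squared systematic error of ATV can be of order $1/n^2$.

### 3.4 An Example

Take $n=3$ and $m=K=2$, with independent white noise of unit variance. In each trial the two weight vectors form an orthonormal pair, rotated by $0^\circ$, $60^\circ$ and $-60^\circ$ in the three trials. Then (4) applies with $\lambda=1/2$. Table 1 compares it with the limits obtained from the formulas of Maier et al.

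*Table 1: Limits as $T\to\infty$.*

| Target | True ceiling | Existing estimators | Two-pool estimator |
|---|---|---|---|
| First trial | 0.707 | LOOC 0.408, LOOP 0.577, TTMC 0.802 | 0.707 |
| Trial average | 0.756 | ATV 0.463 | 0.756 |

## 4 Discussion

Heterogeneity does not by itself prevent estimation of the noise ceiling. The obstacle is a signal that too few trials express, since it cannot be distinguished from noise. Such signals account for the term $K/n$ in (8), which no recording length removes. Some condition on the weights is therefore necessary for (4). Table 2 lists the estimator suited to each situation.

*Table 2: Recommended single-trial estimators.*

| Knowledge about the weights | Estimator | Mean squared error |
|---|---|---|
| Two pools express all latent signals | Two-pool | $O(1/T)$, with bias $O(1/T)$ |
| The target is a readout of two pools | Two-pool | $O((1+R^2+R^4/q)/T)$ |
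| None | Projection | $O(\rho_K)$ on average |

**Limitations.** Our results are theoretical and have not been tested on recordings. The mean squared error guarantees use a known bound on $\lambda$, $R$ or $C$, although Theorem 2(b) gives a weaker guarantee without tuning. If the readout condition fails, the two-pool estimator need not be a lower bound. When $q$ grows but remains below $R^2$, our upper and lower bounds for that estimator differ by a factor of up to $q$. Finally, the lower bounds use non-Gaussian noise, and narrower noise models may permit better rates.

## A Mathematical derivations

### A.1 Assumptions and noise statistics

Expectations are conditional on the trial attributes, and all bounds hold at each fixed $T$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A ratio with zero denominator is set to zero. Unless stated otherwise, $c$ depends only on $M,C,K_4,a_0$. The following are assumed for all $i,\ell,t$.

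**Assumption 1 (independent trials).** The noise arrays of the $n$ trials are mutually independent.

**Assumption 2 (bounded signals).** $|v_{i,t}^{*(\ell)}|\le M$.

**Assumption 3 (noise autocovariance).** $\sum_{t'}|\mathrm{Cov}(\eta_{i,t}^{(\ell)},\eta_{i,t'}^{(\ell)})|\le C$.

**Assumption 4 (squared noise autocovariance).** Fourth moments are finite, and $\sum_{t'}|\mathrm{Cov}((\eta_{i,t}^{(\ell)})^2,(\eta_{i,t'}^{(\ell)})^2)|\le K_4$.

**Definition 1 (diffuse vectors).** A centered random vector $f\in\mathbb R^T$ is *$\kappa$-diffuse* if $\mathbb Eff^\top\preceq(\kappa/T)\mathrm{Id}$.

**Lemma 1 (noise statistics).** Let $V=M^2+C$. Under Assumptions 1–3:

(a) If $f$ is $\kappa$-diffuse, then $\mathbb E|f|^2\le\kappa$, and $\mathbb E|N^\top f|^2\le(\kappa/T)\mathbb E\|N\|_F^2$ for every matrix $N$ independent of $f$.

(b) Each $e_{i\ell}$ is $C$-diffuse, and $\mathbb E|x_{i\ell}|^2\le V$. For deterministic $a$, the vector $E_Aa$ is $(C|a|^2/|A|)$-diffuse.

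(c) For $\ell\ne\ell'$, the product $x_{i\ell}\cdot x_{j\ell'}$ has mean $s_{i\ell}\cdot s_{j\ell'}$ and variance at most $2CV/T$.

*Proof.* For (a), take the trace for the first claim and condition on $N$ for the second.

For (b), the norm of a symmetric matrix is at most its largest absolute row sum, and centering is an orthogonal projection. Together with $|s_{i\ell}|\le M$, this gives the first two claims. For a unit vector $u$, independence between trials and Cauchy–Schwarz within trials give
$$\mathbb E(u\cdot E_Aa)^2=\frac1{m|A|}\sum_{\ell\in A}\mathbb E\Big(\sum_ja_{j\ell}\,u\cdot e_{j\ell}\Big)^2\le\frac{C|a|^2}{|A|T}.$$

For (c), the centered product is $x_{i\ell}\cdot e_{j\ell'}+e_{i\ell}\cdot s_{j\ell'}$. Its two terms are uncorrelated, and (a) bounds each. ∎

**Lemma 2 (from signal variances to ceilings).** Under Assumptions 1–3, suppose $|s^I|^2\ge a_0$. For any estimates $\hat\psi_\ell$ and $p\in\{1,2\}$, the estimator (2) satisfies
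$$\mathbb E|\widehat{NC}_I-NC_I|^p\le\frac c{(|I|T)^{p/2}}+\frac c{|I|^{p+1}}\sum_{\ell\in I}\mathbb E|\hat\psi_\ell-\psi_\ell|^p.$$

*Proof.* Put $\zeta=s^I\cdot e^I/|s^I|$ and $U=\widetilde{\mathrm{Cov}}(I,I)-|s^I|^2$. Then $NC_I=(|s^I|+\zeta)/|x^I|$. We claim that
$$|\widehat{NC}_I-NC_I|\le\frac{2|U|}{|s^I|^2}+\frac{6|\zeta|}{|s^I|}.$$
If $|\zeta|>|s^I|/2$, this holds because the left side is at most $3$. Otherwise $|x^I|\ge|s^I|/2$ and $NC_I\in[0,1]$, so clipping does not increase the error. The claim then follows from $|\sqrt{y_+}-\sqrt z|\le|y-z|/\sqrt z$.

We have $\mathbb E\zeta^2\le C/(|I|T)$. The part of $U$ coming from distinct trials is $|I|^{-2}$ times a sum of at most $|I|^2$ centered products. Each is independent of all but at most $4|I|$ of them. By Lemma 1(c), this part has second moment at most $8CV/(|I|T)$. The remaining part is $|I|^{-2}\sum_\ell(\hat\psi_\ell-\psi_\ell)$, to which we apply Jensen's inequality. ∎

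### A.2 Two-pool estimator

We use one of two conditions on a target trial and its pools.

**Assumption 5 (latent signals expressed).** Write $S_A=\Phi W_A$ and $S_B=\Phi W_B$. Then $W_AW_A^\top\succeq\lambda\,\mathrm{Id}$ and $W_BW_B^\top\succeq\lambda\,\mathrm{Id}$.

**Assumption 6 (bounded readouts).** There are $a,b$ with $s_\ell=S_Aa=S_Bb$ and $|a|,|b|\le R$.

Assumption 5 implies Assumption 6 with $a=W_A^+w_\ell$, $b=W_B^+w_\ell$ and $R=M/\sqrt\lambda$.

We now omit $\ell$. Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $H$, extended by zeros. The matrices $P_k=H_k^+H$ and $Q_k=HH_k^+$ are orthogonal projections. Define
$$\hat a_k=H_k^+h_B,\qquad\hat b_k=(H_k^+)^\top h_A,\qquad e_A=E_Aa,\qquad e_B=E_Bb,$$
$$\xi_A=h_A-H^\top b,\qquad\xi_B=h_B-Ha.$$

**Lemma 3 (exact expansion).** Under Assumptions 1–3 and 6, for every $0\le k\le\operatorname{rank}H$,
$$\hat a_k=P_ka+H_k^+\xi_B,\qquad\hat b_k=Q_kb+(H_k^+)^\top\xi_A, \tag{9}$$
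$$\hat\psi-b^\top Ha=-b^\top(H-H_k)a+b^\top Q_k\xi_B+\xi_A^\top\hat a_k. \tag{10}$$
Moreover,
$$\mathbb E|\xi_A|^2,\ \mathbb E|\xi_B|^2\le\frac{CV}T\Big(1+\frac{R^2}q\Big),\qquad\mathbb E(b^\top Ha-\psi)^2\le\frac cT\Big(\frac{R^2}q+\frac{R^4}{q^2}\Big). \tag{11}$$

*Proof.* Substituting the definitions of $\xi_A$ and $\xi_B$ gives (9). Identity (10) follows from $\hat\psi=(H^\top b+\xi_A)^\top\hat a_k$ and $H\hat a_k=Q_kh_B=H_ka+Q_k\xi_B$.

Since $X_Aa=s+e_A$, we have $\xi_B=X_B^\top(e-e_A)$. The vector $e-e_A$ is $C(1+R^2/q)$-diffuse and independent of $X_B$, and $\mathbb E\|X_B\|_F^2\le V$. Lemma 1(a) bounds $\xi_B$, and $\xi_A$ is symmetric. Finally,
$$b^\top Ha-\psi=s\cdot e_A+s\cdot e_B+e_A\cdot e_B,$$
and Lemma 1 bounds each term. ∎

**Definition 2 (regular statistics).** A random vector $\hat{\mathbf Z}$ is *regular around* $\mathbf z$ if $\hat{\mathbf Z}-\mathbf z=Y+W$ with $\mathbb EY=0$, $\mathbb E|Y|^2\le c/T$ and $\mathbb E|W|\le c/T$.

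We use three results of Maier et al. (2026), under Assumptions 1–4.

- **(F1)** Let $\hat{\mathbf Z}$ be regular around a point $\mathbf z$ of a compact set $\mathcal K$. Let $F$ be bounded, and twice continuously differentiable on an open set containing the closed $\delta$-neighborhood of $\mathcal K$. Then $F(\hat{\mathbf Z})=F(\mathbf z)+\varepsilon_T$. The constant depends only on the regularity constant and on $F,\mathcal K,\delta$ (their Lemma 2).
- **(F2)** The statistic $x^I\cdot x^J$ is regular around $s^I\cdot s^J+\nu(I,J)$ (proof of their Theorem 1, case 4).
- **(F3)** If $|s^I|^2\ge a_0$, then $NC_I=|s^I|/\sqrt{|s^I|^2+\nu(I,I)}+\varepsilon_T$ (their Corollary 1).

**Theorem 1 (limit theorem for noise-free covariances).** Let $\mathbf z$ have $d$ entries, each of the form $s^I\cdot s^J$ or $s^I\cdot s^J+\nu(I,J)$. Form the observable vector $\tilde{\mathbf Z}$ by replacing these with $\widetilde{\mathrm{Cov}}(I,J)$ and $x^I\cdot x^J$, respectively. Compute each required $\hat\psi_\ell$ by (3) with $k=\#\{j:\tau_j\ge\lambda/2\}$.

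Suppose Assumptions 1–4 hold, and Assumption 5 holds for each of these trials. Then, for $F,\mathcal K,\delta$ as in (F1),
$$F(\tilde{\mathbf Z})=F(\mathbf z)+\varepsilon_T.$$
The constant depends only on $M,C,K_4,\lambda,d,F,\mathcal K,\delta$.

*Proof.* Averaging preserves regularity, by Minkowski's inequality. By Lemma 1(c), (F1) and (F2), it therefore suffices to show that $\hat\psi$ is regular around $\psi$. Take $a,b,R$ as stated after Assumption 6.

*(1) Discarded singular values.* Put $H^*=S_B^\top S_A=W_B^\top W_A$ and $\Delta=H-H^*$. Summing Lemma 1(c) over the normalized entries gives
$$\mathbb E\|\Delta\|^2\le\mathbb E\|\Delta\|_F^2\le2CV/T. \tag{12}$$
The matrix $H^*$ has rank $K$, and its nonzero singular values are at least $\lambda$. By Weyl's inequality, $\tau_{k+1}$ lies within $\|\Delta\|$ of $\{0\}\cup[\lambda,\infty)$. Since $\tau_{k+1}<\lambda/2$, it follows that
$$\|H-H_k\|=\tau_{k+1}\le\|\Delta\|.$$

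*(2) Readouts.* We use a perturbation argument of the type introduced by Wedin (1972). The vector $a$ lies in the row space of $W_A$, which equals that of $H^*$. Thus $a=H^{*\top}u$ with $|u|\le R/\lambda$, and
$$|(\mathrm{Id}-P_k)a|=|(\mathrm{Id}-P_k)(H-\Delta)^\top u|\le2R\|\Delta\|/\lambda.$$
The same bound holds for $(\mathrm{Id}-Q_k)b$. Since $\|H_k^+\|\le2/\lambda$, (9) gives
$$|\hat a_k-a|\le\frac2\lambda\big(R\|\Delta\|+|\xi_B|\big).$$

*(3) Decomposition.* We expand around the doubly robust score familiar from instrumental variable problems (see Bennett et al., 2023). Set
$$Y=b^\top Ha+b^\top\xi_B+\xi_A^\top a-\psi=2s\cdot e+e\cdot(e_A+e_B)-e_A\cdot e_B.$$
The vectors $e,e_A,e_B$ are centered and independent. Hence $\mathbb EY=0$, and Lemma 1 gives $\mathbb EY^2\le c/T$. By (10), the remainder $W=\hat\psi-\psi-Y$ equals
$$-b^\top(H-H_k)(\mathrm{Id}-P_k)a-b^\top(\mathrm{Id}-Q_k)\xi_B+\xi_A^\top(\hat a_k-a).$$
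Steps (1) and (2) yield
$$|W|\le\frac2\lambda\big(R\|\Delta\|+|\xi_A|\big)\big(R\|\Delta\|+|\xi_B|\big).$$
Cauchy–Schwarz, (11) and (12) now give $\mathbb E|W|\le c/T$. ∎

**Corollary 1 (true noise ceilings).** In the setting of Theorem 1, if $|s^I|^2\ge a_0$, then (4) holds with a constant depending only on $M,C,K_4,a_0,\lambda$.

*Proof.* Take $\mathbf z=(|s^I|^2,|s^I|^2+\nu(I,I))$, $\mathcal K=\{a_0\le z_1\le z_2\le V\}$ and $\delta=a_0/4$. Let $F(\mathbf z)=\min\{2,\sqrt{[z_1]_+/z_2}\}$ for $z_2>0$, and $F=0$ otherwise. On the $\delta$-neighborhood of $\mathcal K$, both coordinates are at least $3a_0/4$ and $z_1/z_2\le5/3$, so $F$ is smooth near that set. Theorem 1 gives $\widehat{NC}_I=F(\mathbf z)+\varepsilon_T$. Subtracting (F3) finishes the proof. ∎

**Theorem 2 (weak latent signals).** Suppose Assumptions 1–3 hold, Assumption 6 holds for each $\ell\in I$, and $|s^I|^2\ge a_0$.

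(a) If $k\le\operatorname{rank}H$ is the largest index with $|\hat a_k|,|\hat b_k|\le2R$, then (5) holds.

(b) If $k=\#\{j:\tau_j\ge T^{-1/2}\}$, then $\mathbb E|\widehat{NC}_I-NC_I|\le c(1+R^2)/\sqrt T$.

*Proof.* (a) If $k<\operatorname{rank}H$, one of $\hat a_{k+1},\hat b_{k+1}$ has norm above $2R$. By (9),
$$R\tau_{k+1}\le\max\{|\xi_A|,|\xi_B|\}.$$
This also holds when $k=\operatorname{rank}H$. Consequently, (10) gives
$$|\hat\psi-b^\top Ha|\le R^2\tau_{k+1}+R|\xi_B|+2R|\xi_A|\le3R(|\xi_A|+|\xi_B|).$$
By (11), $\mathbb E(\hat\psi-\psi)^2\le c(R^2+R^4/q)/T$. Apply Lemma 2 with $p=2$.

(b) Now $|\hat a_k|\le R+\sqrt T|\xi_B|$, so (10) gives
$$|\hat\psi-b^\top Ha|\le\frac{R^2}{\sqrt T}+R(|\xi_A|+|\xi_B|)+\sqrt T|\xi_A||\xi_B|.$$
Use Cauchy–Schwarz, (11) and Lemma 2 with $p=1$. ∎

### A.3 Projection estimator

Let $Z_k$ be the sum of the $k$ largest eigenvalues of $EE^\top$, with $Z_0=0$.

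**Lemma 4 (noise in low-dimensional subspaces).** Under Assumptions 1–4, $\Omega=\max_{0\le k\le T}[Z_k-8C\rho_k]_+$ satisfies
$$\mathbb E\Omega\le\frac{2C}n+\frac{2K_4}{CT}.$$

*Proof.* *(1) Truncation.* Define
$$N_\ell=\frac1{2Cm}\sum_ie_{i\ell}e_{i\ell}^\top\mathbf 1_{\{|e_{i\ell}|^2\le2C\}},\qquad\Upsilon=\frac1{nm}\sum_{i,\ell}|e_{i\ell}|^2\mathbf 1_{\{|e_{i\ell}|^2>2C\}}.$$
The $N_\ell$ are independent and positive semidefinite, with $\operatorname{tr}N_\ell\le1$ and $\mathbb EN_\ell\preceq\mathrm{Id}/(2T)$. If $G_k$ is the sum of the $k$ largest eigenvalues of $\sum_\ell N_\ell$, then $Z_k\le2CG_k/n+\Upsilon$.

The variable $Q=T^{-1}\sum_t(\eta_{i,t}^{(\ell)})^2$ dominates $|e_{i\ell}|^2$. It has mean at most $C$ and variance at most $K_4/T$. On $\{Q>2C\}$ we have $Q\le2(Q-\mathbb EQ)^2/C$. Hence $\mathbb E\Upsilon\le2K_4/(CT)$.

*(2) Expectation.* For independent matrices $0\preceq N_\ell\preceq\mathrm{Id}$ and $\vartheta>0$, Tropp (2012, Lemmas 3.4 and 5.8) gives
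$$\mathbb E\operatorname{tr}\exp\Big(\vartheta\sum_\ell N_\ell\Big)\le\operatorname{tr}\exp\Big((e^\vartheta-1)\sum_\ell\mathbb EN_\ell\Big).$$
The right side is at most $T\exp(e^\vartheta n/(2T))$. By convexity, the trace on the left is at least $k\exp(\vartheta G_k/k)$. Choose $e^\vartheta=e+L_kT/n$, so that $\vartheta\ge1$. Jensen's inequality gives
$$\mathbb EG_k\le\frac k\vartheta\Big(\log\frac Tk+\frac{en}{2T}+\frac{L_k}2\Big)\le\frac32n\rho_k.$$

*(3) Uniformity in $k$.* We have $G_k=\max_P\sum_\ell\operatorname{tr}(PN_\ell)$ over rank-$k$ orthogonal projections. Let $P^*$ be a maximizer. Omitting trial $\ell$ lowers the maximum by an amount between $0$ and $\operatorname{tr}(P^*N_\ell)\le1$, and these amounts sum to at most $G_k$. Thus $G_k$ is self-bounding.

A self-bounding variable $G$ satisfies $\log\mathbb Ee^{G}\le(e-1)\mathbb EG$ (Boucheron et al., 2013, Theorem 6.12). Therefore
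$$\mathbb E[G_k-4n\rho_k]_+\le\mathbb Ee^{G_k-4n\rho_k}\le e^{-n\rho_k}\le e^{-k}.$$
The result follows from $\Omega\le\Upsilon+(2C/n)\sum_{k\ge1}[G_k-4n\rho_k]_+$. ∎

**Theorem 3 (arbitrary weights).** Suppose Assumptions 1–4 hold and $|s_{i\ell}|^2\ge a_0$ for all $i,\ell$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $SS^\top$. Then (7) satisfies
$$\mathcal R\le c\min_{1\le k\le T}\Big(\rho_k+\sum_{j>k}\gamma_j\Big)\le c\rho_K.$$
If also $|s_i^{[n]}|^2\ge a_0$ for all $i$, the trial-averaged estimator of Section 3.3 has mean squared error at most $c(1/(nT)+\rho_K/n^2)$, averaged over units.

*Proof.* We follow the penalized least squares argument of Bunea et al. (2011). Let $\hat S=\hat PX$, and let $S_k$ be a best rank-$k$ approximation of $S$. The Eckart–Young theorem and (7) give
$$\|\hat S-S\|_F^2\le\|S_k-S\|_F^2+2\langle E,\hat S-S_k\rangle+32C(\rho_k-\rho_{\hat k}).$$
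Since $\hat S-S_k$ has rank at most $\hat k+k$,
$$2\langle E,\hat S-S_k\rangle\le2\sqrt{Z_{\hat k}+Z_k}\,\|\hat S-S_k\|_F\le4(Z_{\hat k}+Z_k)+\tfrac12\|\hat S-S\|_F^2+\tfrac12\|S_k-S\|_F^2.$$
Using $Z_j\le8C\rho_j+\Omega$ and rearranging,
$$\|\hat S-S\|_F^2\le3\sum_{j>k}\gamma_j+128C\rho_k+16\Omega. \tag{13}$$
By Lemma 4, $\mathbb E\Omega\le c\rho_k$ for $k\ge1$.

Write $\hat s=\hat Px$ for one recording. Its estimated and true ceilings are the cosines of the angles that $x$ makes with $\hat s$ and $s$. Hence
$$|\widehat{NC}-NC|\le\left|\frac{\hat s}{|\hat s|}-\frac s{|s|}\right|\le\frac{2|\hat s-s|}{|s|},$$
also when $\hat s=0$. Thus $\mathcal R\le(4/a_0)\mathbb E\|\hat S-S\|_F^2$, and (13) proves the first claim. The second follows from $|\hat\psi-\psi|\le2M|\hat s-s|$, Lemma 2 and (13). ∎

### A.4 Lower bounds

In this section $M,C,K_4\ge3$, $a_0\le1/4$ and $T\ge8$, and $c_0>0$ is an absolute constant. We bound worst-case risks from below by averaging over priors on the trial attributes.

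Noise drawn from an orthogonal basis is a standard example in covariance estimation (Vershynin, 2012). Its coincidences follow the balls-into-bins problem (Raab and Steger, 1998). We use a version that satisfies Assumptions 1–4.

**Definition 3 (two types of trial).** Let $D$ be the power of two with $T/8<D\le T/4$, and let $\omega_1,\dots,\omega_D\in\{\pm1\}^D$ be the rows of a Hadamard matrix. Define centered, orthogonal vectors in $\mathbb R^T$ by
$$g_0=(\mathbf 1_{2D},-\mathbf 1_{2D},0,\dots,0),\qquad g_j=(\omega_j,-\omega_j,0,\dots,0).$$
All units of a trial record $g_0+\epsilon g_j$, with sign $\epsilon$ and *label* $j\in[D]$.

- In a *signal trial*, $(\epsilon,j)$ is an attribute and there is no noise.
- In a *noise trial*, the noise-free response is $g_0$, and $(\epsilon,j)$ is uniformly random.

Both types have signals bounded by $2$ and signal variance above $1/2$. The noise covariance $D^{-1}\sum_{j\ge1}g_jg_j^\top$ has absolute row sums at most $2$, and the squared noise is deterministic. Thus the assumptions hold.

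The true ceilings of the two types are $1$ and $\sqrt{2/3}$. Classify a trial by the value nearer to its estimated ceiling. Each misclassification then costs a squared error of at least $1/120$.

**Lemma 5 (ambiguous labels).** Let $1\le k\le D$. Independently of all other trials, make a trial a signal trial with probability $k/(k+D)$, with uniform sign and uniform label in $[k]$. Otherwise make it a noise trial. Every classifier errs on it with probability at least $k/(k+D)$.

*Proof.* Each of the $2k$ recordings with label in $[k]$ has joint probability $1/(2(k+D))$ with either type. ∎

**Theorem 4 (lower bound for arbitrary weights).** Let $n\ge2$, $m\ge1$ and $2\le K\le T$. For every estimator, some model satisfying Assumptions 1–4, with at most $K$ latent signals and all $|s_{i\ell}|^2\ge a_0$, has $\mathcal R\ge c_0\min\{1,\rho_K\}$.

*Proof.* We treat one unit at a time and then average. All models below have at most $K-1$ signal labels, and hence at most $K$ latent signals.

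*(1) The term $K/T$.* Apply Lemma 5 to all trials with $k=\min\{K-1,D\}$. The misclassification probability is at least $k/(2D)\ge\min\{K/T,1/2\}$.

*(2) Planted groups.* Let $1\le k\le K-1$ and $r\ge1$, with $kr\le n/2$. Under the prior $\Pi_k$, choose $k$ disjoint random groups of $r$ trials. Give each group an independent uniform label and its members independent uniform signs. These are the signal trials, and all others are noise trials. Define $\Pi_{k-1}$ in the same way.

Let $\mathrm{FP}$ be the expected number of misclassified noise trials under $\Pi_{k-1}$. Let $\mathrm{FN}$ be the expected number of misclassified signal trials under $\Pi_k$. We claim that
$$\mathrm{FP}+\mathrm{FN}\ge kr/2 \tag{14}$$
if $r=1$, or if
$$r\ge2n/D\qquad\text{and}\qquad r\log(8rD/n)\le\log(D/k). \tag{15}$$

Condition on the first $k-1$ groups, which leave $n'\ge n/2$ trials. Let $\mathcal J$ be the collection of $r$-subsets of those trials whose labels agree, and put $\bar N=\binom{n'}rD^{1-r}$. Planting a further group $J$ gives the recordings the same law as conditioning on $J\in\mathcal J$, an event of probability $D^{1-r}$. So, for any function $f$ of the recordings and groups,
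$$\mathbb E_{\Pi_k}f(J_k)=\bar N^{-1}\,\mathbb E_{\Pi_{k-1}}\sum_{J\in\mathcal J}f(J), \tag{16}$$
where $J_k$ is the last group.

Suppose (15) holds. Call $J$ *good* if at most $2r$ of the $n'$ trials carry its label. For good $J$, let $f(J)$ count its members classified as signal trials, and put $f(J)=0$ otherwise.

Under $\Pi_k$, the expected number of noise trials with the label of $J_k$ is at most $n/D\le r/2$. By Markov's inequality, $J_k$ is good with probability at least $1/2$. By symmetry of the groups, the left side of (16) is at least $r/2-\mathrm{FN}/k$.

Each trial belongs to at most $\binom{2r-1}{r-1}\le4^r$ good sets. Also, (15) gives $\bar N\ge D(n/(2rD))^r\ge4^rk$. The right side of (16) is therefore at most $\mathrm{FP}/k$, which proves (14).

If $r=1$, call every set good. Each trial then belongs to one set, and $\bar N=n'\ge k$, so the same argument applies.

*(3) The term $K/n$.* Take $r=1$ and $k=\min\{K-1,\lfloor n/2\rfloor\}$. By (14), the worst-case risk is at least $c_0\min\{1,K/n\}$.

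*(4) The term $Kr_K/n$.* If $r_K<128\max\{1,n/T\}$, this term is covered by steps (1) and (3). Otherwise put $L=L_K$, so that $L\ge r_K\ge128$. We have $L<n$, since $L\ge n$ would imply $r_K\le\log(eT)/\log(e+T)\le2$. Take
$$r=\lfloor r_K/4\rfloor\le n/4,\qquad k=\min\{K-1,\lfloor n/(2r)\rfloor\}.$$
Then $r\ge r_K/8\ge16n/T\ge2n/D$. Since $8rD/n\le LT/n$,
$$r\log(8rD/n)\le L/4\le L-\log(8e)\le\log(D/k).$$
Thus (15) holds. Finally, $kr\ge\min\{Kr_K/16,n/4\}$, and (14) gives a risk of at least $c_0\min\{1,Kr_K/n\}$. Taking the largest of the three bounds proves the theorem. ∎

**Theorem 5 (lower bound for two pools).** Let $R\ge2$, and let each pool have $q$ trials. Consider all models, with any $m$, that satisfy Assumptions 1–4 and 6 and have target signal variance at least $a_0$. Every estimator of the target's single-trial ceiling has worst-case mean squared error at least
$$c_0\min\left\{1,\frac{R^2+R^4/q^2}T\right\}.$$

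*Proof.* *(1) The term $R^2/T$.* Put $k=\min\{\lfloor R^2/2\rfloor-1,D\}$, so that $k\ge\min\{R^2/6,D\}$, and let $m=k+1$. Let every pool trial be noise-free, with units $g_0,\dots,g_k$. Draw the target as in Lemma 5.

Its noise-free response is a signed sum of at most two of these vectors. Coefficients $\pm\sqrt{m/q}$ on the corresponding columns give readouts of squared norm at most $2m\le R^2$. Lemma 5 yields the lower bound $c_0\min\{1,R^2/T\}$.

*(2) The term $R^4/(q^2T)$.* We may assume $R^2\ge64q$, since otherwise step (1) suffices. Take $m=1$, $\beta=\sqrt q/R\le1/8$, $T'=\lfloor T/2\rfloor$ and $\mu\in[3/5,4/5]$.

Draw attributes $\phi_1,\dots,\phi_{T'}$ as independent uniform signs. Given them, the target and one trial in each pool record independent signs $y_t,u_t,u_t'$, with respective means
$$\mu\phi_t,\qquad(\beta/\mu)\phi_t,\qquad(\beta/\mu)\phi_t.$$
Extend each sequence by its negative, followed by a zero if $T$ is odd. All other trials are zero.

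The recordings are centered, and the sums in Assumptions 3 and 4 are at most $2$. The target's signal variance exceeds $1/4$, and both readouts have norm $\sqrt q\,\mu^2/\beta\le R$. The true ceiling is $\sum_{t\le T'}\phi_ty_t/T'$, which has mean $\mu$ and variance at most $1/T'$.

After averaging over $\phi$, the triples are independent with law
$$p_\mu(y,u,u')=\tfrac18\big(1+\beta yu+\beta yu'+\beta^2\mu^{-2}uu'\big)\ge\tfrac1{16}. \tag{17}$$
Compare $\mu_0=3/5$ with $\mu_1=\mu_0+\delta$, where $\delta=\min\{1/5,1/(40\beta^2\sqrt{T'})\}$. Since $|\mu_0^{-2}-\mu_1^{-2}|\le10\delta$, the $\chi^2$ divergence per triple is at most $200\beta^4\delta^2$. The total Kullback–Leibler divergence is thus at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Any test between the two values therefore errs with probability at least $3/8$ under one of them. Under that value, $\mathbb E(\widehat{NC}-\mu)^2\ge3\delta^2/32$, and so
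$$\mathbb E(\widehat{NC}-NC)^2\ge\frac{3\delta^2}{64}-\frac1{T'}.$$
If $\delta^2\ge64/T'$, this is at least $\delta^2/32$. Otherwise step (1) already gives a constant multiple of $\delta^2$. Since $\delta^2\asymp\min\{1,R^4/(q^2T)\}$, the proof is complete. ∎

**Remark 1 (one pool is insufficient).** Delete $u'$ from the last construction, and take $q=1$ and $\beta=1/8$. The target remains a readout of norm at most $8$ of the remaining trial. By (17), the law of the recordings no longer depends on $\mu$, while the true ceiling converges to $\mu$. Hence no estimator is uniformly consistent under the one-pool condition.
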